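# Performance Loss of the Cooperative LQR with One Fusion Step: Network Scaling Laws for Lossless Multi-input Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cooperative Linear Quadratic Regulator (LQR) of Duan, Duan, He and Shi lets $N$ agents drive one plant with a single exchange between neighbors per step. Its cost is known to be finite. This paper asks how the network determines the distance of that cost from the centralized optimum. The setting is time-invariant, with an infinite horizon. The *price* of a network is defined as the largest ratio of the two worst-case costs over lossless plants of any dimension whose input authority is at most $s\le1$. For doubly stochastic weights and degree at most $\Delta$, the price is at least $\frac1{10}\sqrt{sN/\Delta}$. On regular expanders with equal weights, it is of order $1+\sqrt{sN/\Delta}$. For symmetric, stochastic, vertex-transitive weights whose nonzero entries are bounded below, it is of order $1+\sqrt s\,\mathcal T$, where $\mathcal T^2=\sum_{m\ge2}(1-\lambda_m)^{-2}$ and $\lambda_m$ are the eigenvalues of the weight matrix. Tori therefore have critical dimension four. The lower bounds concern the cost actually incurred. Finally, on a ring, halving the weights that minimize the known cost bound reduces the actual cost of an integrator from order $N^2$ to $O(N)$.

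## I. Introduction

Many networked tasks, such as carrying a load with a team of robots, require several agents to act on one plant. Each agent knows its own actuator and communicates with only a few others. As the team grows, it matters how much performance is lost through this locality, and which networks lose the least.

Centralized LQR design is optimal but needs all input matrices in one place. Consensus-based design recovers the optimum through many exchanges per step [1]. Duan et al. [2] reduced this to one exchange, by letting each agent take a weighted harmonic combination of its neighbors' Riccati matrices. Under joint controllability, they bounded the cost by a quadratic form in these matrices. That bound leaves open how the cost compares with the optimum as the network grows.

The same fusion rule is used in distributed filtering, where Battistelli and Chisci [3] proved its boundedness. Qian et al. [4] named the steady-state equations *harmonic-coupled Riccati equations*. For stochastic weights, they proved uniqueness and global convergence and expressed the true error through a Lyapunov equation. For a related filter, the gap to centralized performance decays exponentially in the number of exchanges per step, once that number reaches the diameter [5]. Carli et al. [6] showed for a scalar estimator that the fastest-mixing weights need not be the best. Network scaling laws are known for linear consensus and formation dynamics [7], and spatially truncated LQR feedback is near-optimal for suitable locally coupled plants [8].

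To the author's knowledge, none of this work determines how the loss of one-step harmonic fusion depends on the network. There are two difficulties. The Riccati equations are coupled nonlinearly through matrices that do not commute. Also, they only bound the cost from above, so a large solution does not by itself imply poor performance.

This paper addresses both difficulties for time-invariant systems. Its contributions are as follows.

1. For doubly stochastic weights, the controller of [2] is compared with centralized control, with constants independent of the state dimension. Theorem 1 covers invertible plants satisfying a spectral condition, and Theorem 2 sharpens it for lossless plants.
2. A square-root lower bound on the actual loss is proved for all doubly stochastic weights, and is matched on expanders. A fourth-root lower bound holds for every strongly connected digraph of bounded degree and every choice of weights allowed in [2] (Theorem 3 and Corollary 1).
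3. On symmetric homogeneous networks with weights bounded below, the loss over lossless plants with input authority at most one is determined by the spectrum, up to constants (Theorem 4).
4. Minimizing the guaranteed cost, as proposed in [2], can make the actual cost larger than necessary by a factor of order $N$ (Theorem 5).

Section II formulates the problem. Section III states the results, Section IV evaluates them on standard networks, and Section V concludes. The main proofs are in the appendices.

*Notations:* $|\cdot|$ is the Euclidean norm, and $\|\cdot\|$ applied to a matrix is the spectral norm. Inequalities between symmetric matrices are in the semidefinite order. For arrays $z=(z_1,\dots,z_N)$ of scalars or vectors, $\langle z,z'\rangle=\frac1N\sum_i z_i^\top z_i'$ and $\|z\|^2=\langle z,z\rangle$. Network matrices act on the index of an array, and plant matrices act on each entry. The relation $\asymp$ means equality up to constant factors.

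## II. Preliminaries and Problem Formulation

### A. Preliminaries

Let $N\ge2$, and let $W=[\omega_{ij}]$ be the matrix of fusion weights.

**Assumption 1** [Weights]. $W$ is nonnegative with positive diagonal, its graph is strongly connected, and each column sum is at most one.

The out-degree $d_j$ is the number of positive entries in column $j$, and in-degrees are defined by rows. Both count the self-loop. Let $\Delta$ be the largest in- or out-degree and $D$ the diameter. Let $\underline\omega$ and $\overline\omega$ be the smallest and largest positive entries of $W$. The weights of [2] satisfy $\omega_{ij}\le1/d_j$ and are called *degree-based* here.

The plant and its cost are
$$x_{k+1}=Ax_k+\sum_{i=1}^N B_iu_{k,i},\qquad J=\sum_{k\ge0}\big(x_k^\top Qx_k+u_k^\top Ru_k\big),\tag{1}$$
where $x_k\in\mathbb R^n$, $u_k$ stacks the inputs, and $R=\operatorname{diag}(R_1,\dots,R_N)$.

**Assumption 2** [Plant]. $A$ is invertible, $(A,[B_1,\dots,B_N])$ is controllable, $Q>0$, and $R_i>0$.

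The change of coordinates $x\mapsto Q^{1/2}x$ affects neither the inputs below nor their cost, so **$Q=I$ from now on**. Put $S_i=B_iR_i^{-1}B_i^\top$ and $S=\sum_iS_i$. The *input authority* is $\|S\|$. If $\|S\|\le s$, then
$$\Big|\sum_jB_jv_j\Big|^2\le s\sum_jv_j^\top R_jv_j\quad\text{for all }v_1,\dots,v_N.\tag{2}$$

The infinite-horizon controller of [2] uses the limit of the iteration
$$\bar P_i=(\breve P_i^{-1}+S_i)^{-1},\qquad P_i=\Big(\sum_j\omega_{ij}\bar P_j^{-1}\Big)^{-1},\qquad \breve P_i\leftarrow A^\top P_iA+NI,$$
started at $\breve P_i=NI$. Agent $j$ keeps a virtual state with $x_{0,j}=x_0/N$. It forms $\xi=\sum_i\omega_{ij}\bar P_j^{-1}P_iAx_{k,i}$ and sets
$$u_{k,j}=-(R_j+B_j^\top\breve P_jB_j)^{-1}B_j^\top\breve P_j\xi=-R_j^{-1}B_j^\top\bar P_j\xi,\qquad x_{k+1,j}=\xi+B_ju_{k,j}.$$
With $V_i=\breve P_i/N$ and $F_i=NP_i^{-1}$, these equations become
$$V_i=I+A^\top F_i^{-1}A,\qquad F_i=\sum_j\omega_{ij}(V_j^{-1}+NS_j),\tag{3}$$
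$$\ell_{k,j}=\sum_i\omega_{ij}F_i^{-1}Ax_{k,i},\qquad u_{k,j}=-NR_j^{-1}B_j^\top\ell_{k,j},\qquad x_{k+1,j}=V_j^{-1}\ell_{k,j}.\tag{4}$$

Let $J(x_0)$ be the cost of this controller. The next lemma is essentially due to [2], [3]. A proof is included because Assumption 1 allows more weights.

**Lemma 1.** Under Assumptions 1 and 2, the iteration converges. Each $V_i$ is nonincreasing in the weights and in the matrices $S_j$. Moreover, $x_k=\sum_ix_{k,i}$ and
$$J(x_0)\le J^{\rm bound}(x_0):=\frac1N\sum_ix_0^\top V_ix_0.$$

*Proof.* The map defined by (3) preserves order, so its iterates $V_i^{(l)}$ increase from $V_i^{(0)}=I$. The corresponding $F_i^{(l)}$ are bounded above. Hence $(V_i^{(l+1)})^{-1}\ge\epsilon A^{-1}F_i^{(l)}A^{-\top}$ for a fixed $\epsilon>0$. For $l\ge N+n$, repeated substitution gives
$$(V_i^{(l)})^{-1}\ge\sum_{r=N}^{N+n-1}\epsilon^r\sum_j(W^r)_{ij}A^{-r}S_j(A^{-r})^\top.$$
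These powers of $W$ have positive entries, so controllability makes the right side positive definite. The iterates are thus bounded and converge. The stated monotonicity holds for each iterate and passes to the limit.

Put $Z_j=V_j^{-1}+NS_j$. By (4),
$$\sum_j(x_{k+1,j}-B_ju_{k,j})=\sum_jZ_j\ell_{k,j}=A\sum_ix_{k,i},$$
which gives $x_k=\sum_ix_{k,i}$. Since the column sums are at most one, convexity yields
$$N\sum_jx_{k+1,j}^\top V_jx_{k+1,j}+u_k^\top Ru_k=N\sum_j\ell_{k,j}^\top Z_j\ell_{k,j}\le N\sum_ix_{k,i}^\top(V_i-I)x_{k,i}.$$
Sum over $k$ and use $|x_k|^2\le N\sum_i|x_{k,i}|^2$. ∎

### B. Problem Statement

Let $J^\star(x)=x^\top V^\star x$ be the centralized optimum, and put $v^\star=\|V^\star\|$. A plant is *lossless* if $A$ is orthogonal, which means $A^\top QA=Q$ in the original coordinates. Examples are single integrators in any dimension and undamped oscillators whose state cost is their energy. Define the *price* of $W$ by
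$$\rho_s(W)=\sup\ \frac{\max_{|x|=1}J(x)}{\max_{|x|=1}J^\star(x)}.\tag{5}$$
The supremum runs over all lossless plants, of all dimensions, that satisfy Assumption 2 and $\|S\|\le s$. Clearly $\rho_s\ge1$. Sampling a continuous-time problem with a small period $h$ gives $\|S\|=O(h^2)$, so $s\le1$ is the fast-sampling regime.

**Example 1** [Test plant]. Let $n=1$ and $A=1$. Let one agent $o$ have $S_o=s$, and let all others have $S_j=0$. Then
$$v^\star=\tfrac12+\sqrt{\tfrac14+\tfrac1s}\le2/\sqrt s\qquad(s\le1).\tag{6}$$

**Remark 1.** The test plant also describes a team with no idle agent. Take $A=I_N$ and let agent $i$ drive coordinate $i$ only. Then (3) and (4) split into $N$ test plants, one for each $o$. This is the first simulation model of [2] with its coupling parameter set to zero.

Two issues are studied.

**1)** How does $\rho_s(W)$ depend on the size and structure of the network?

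**2)** Do the weights that minimize $J^{\rm bound}$ also give a small actual cost?

## III. Main Results

Assumptions 1 and 2 are in force throughout.

### A. Comparison with Centralized Control

In this subsection, $W$ is doubly stochastic. Put $\tilde W=W-\frac1N\mathbf 1\mathbf 1^\top$ and $\sigma=\|\tilde W\|$. Since $W^\top W$ is irreducible, $\sigma<1$. Let $t\ge1$ be the least integer for which every entry of $W^t$ is at least $1/(2N)$. All higher powers then have this property.

If $W$ is symmetric, let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N$ be its eigenvalues, with eigenvectors $\phi_m$ orthonormal for $\langle\cdot,\cdot\rangle$. For $a\ge1$ with $a\sigma<1$, define
$$\tau_a^2=\begin{cases}\displaystyle\max_j\sum_{m\ge2}\Big(\frac{a|\lambda_m|}{1-a|\lambda_m|}\Big)^2\phi_m(j)^2,&W\text{ symmetric},\\[3mm] \dfrac{a^2N\overline\omega}{(1-a\sigma)^2},&\text{otherwise},\end{cases}\tag{7}$$
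and write $\tau=\tau_1$. The first expression never exceeds the second, because $\sum_m\lambda_m^2\phi_m(j)^2=N(W^2)_{jj}\le N\overline\omega$.

Let $J^\star(x;\beta,r)$ be the centralized optimum when $R$ is replaced by $\beta R$ and the inputs must vanish for $k<r$.

**Theorem 1.** Let $W$ be doubly stochastic and $\|S\|\le s$. Suppose that $a=\max\{1,\|A^{-1}\|\}$ satisfies $a\sigma<1$. Then, for every $x$,
$$J(x)\le\max_ix^\top V_ix\le6a^{4t}\,J^\star(x;\,1+s\tau_a^2,\,2t).$$

The proof is in Appendix A. Up to the prefactor, the network costs no more than a start-up delay and a higher input weight. The plant may be unstable.

**Theorem 2.** Let $W$ be doubly stochastic, and let the plant be lossless with $\|S\|\le s$. Then
$$\max_i\|V_i\|\le\sqrt{1+3s\tau^2}\;v^\star+4t.$$
Consequently, $\rho_s(W)\le1+14\sqrt s\,(1+\tau)$ for all $s>0$.

The proof is in Appendix B.

**Remark 2.** After transposition and scaling, (3) is the system studied in [4]. Theorems 1 and 2 therefore also bound the solutions of those equations.

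### B. Lower Bounds on General Networks

If every column sum of $W$ is one, let $\pi$ be the positive vector with $W\pi=\pi$ and $\sum_i\pi_i=1$, and put $\chi=N\max_i\pi_i$. Doubly stochastic weights have $\chi=1$. On an undirected graph with $\omega_{ij}=1/d_j$, $\chi$ is the maximum degree divided by the average degree.

**Theorem 3.** Let $0<s\le1$.

(i) If some column sum of $W$ is less than one, then $\rho_s(W)=\infty$.

(ii) If all column sums equal one, the test plant has $J(1)\ge\frac1{5\chi^3}\sqrt{N/d_o}$. Hence
$$\rho_s(W)\ge\frac1{10\chi^3}\sqrt{\frac{sN}{\min_jd_j}}.$$

(iii) For all degree-based weights on any strongly connected digraph,
$$\rho_s(W)\ge\frac18\Big(\frac{sN}{\Delta^2}\Big)^{1/4}.$$

The proof is in Appendix C. Combining part (ii) with Theorem 2 and (7) gives the trade-off between communication and performance.

**Corollary 1.** Suppose that all in- and out-degrees equal $\Delta$ and all positive weights equal $1/\Delta$. For $0<s\le1$,
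$$\frac1{10}\sqrt{\frac{sN}\Delta}\le\rho_s(W)\le1+\frac{28}{1-\sigma}\sqrt{\frac{sN}\Delta}.$$
In particular, $\rho_s\asymp1+\sqrt{sN/\Delta}$ on expanders, that is, on families with $1-\sigma$ bounded away from zero.

**Remark 3.** On a bounded-degree expander, information reaches every agent in $O(\log N)$ steps. For fixed $s$, the loss is nevertheless of order $\sqrt N$. With doubly stochastic weights and fixed $s$, a bounded price requires of order $N^2$ links. These are limitations of the controller (3), (4), and are not claimed for other distributed controllers.

### C. Homogeneous Networks

A symmetric stochastic $W$ is called *homogeneous* if every power of $W$ has a constant diagonal. This holds whenever the weighted graph is vertex-transitive. Define
$$\mathcal T=\Big(\sum_{m\ge2}\frac1{(1-\lambda_m)^2}\Big)^{1/2}.$$

**Theorem 4.** Let $W$ be symmetric, stochastic and homogeneous. For every $s>0$, the test plant has $J(1)\ge2^{-15}\underline\omega\,\mathcal T$. For $0<s\le1$,
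$$\max\{1,\ 2^{-16}\underline\omega\sqrt s\,\mathcal T\}\le\rho_s(W)\le1+28\,\underline\omega^{-1}\sqrt s\,\mathcal T.$$
Thus $\rho_s(W)\asymp1+\sqrt s\,\mathcal T$, with constants depending only on $\underline\omega$.

The proof is in Appendix D.

**Remark 4.** Peres, Sauerwald, Sousi and Stauffer [9, Theorem 1.5] showed that $\mathcal T$ is the order of the *intersection time* of a lazy, transitive, reversible Markov chain. This is the worst-case expected time until the paths of two independent copies intersect. Theorem 4 shows that the same time scale governs the cooperative LQR. For the test plant, (3) has the form of the equation for hitting probabilities of a critical branching random walk, studied on $\mathbb Z^d$ through killed path sums in [10]. These connections motivated the analysis, but neither result is used in the proofs.

### D. Choice of the Weights

In [2], the weights are tuned to make the Riccati matrices small. By Lemma 1, the largest degree-based weights, $\omega_{ij}=1/d_j$, minimize all the $V_i$ simultaneously. The actual cost can behave very differently.

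**Theorem 5.** If every column sum of $W$ is at most $1/2$, the test plant with $s=1$ has
$$J(1)\le(D+1)\log_2(1+1/\underline\omega)+4.$$

The proof is in Appendix E.

**Remark 5.** Reduced weights force a minimum decay rate on the test plant. This helps when the actuator is strong. For a very weak actuator, the same rate requires excessive input energy, which is why the price in Theorem 3(i) is infinite.

## IV. Examples

The following orders are consequences of the theorems. No numerical experiments are involved.

**Part 1: Tori and expanders.** Consider $\mathbb Z_p^d$, with $d$ fixed, $p\ge3$ and $N=p^d$. Give weight $1/(2d+1)$ to each self-loop and each nearest neighbor. The eigenvalues are indexed by integer vectors $q\in(-p/2,p/2]^d$, and
$$1-\lambda_q=\frac2{2d+1}\sum_{r=1}^d\Big(1-\cos\frac{2\pi q_r}p\Big)\asymp\frac{|q|^2}{p^2}.$$
Hence $\mathcal T^2\asymp p^4\sum_{r=1}^p r^{d-5}$. With $s=1$, Section III gives the table below. Its middle column is the exact order both of $\rho_1(W)$ and of the cost of the test plant.

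| Network | Equal stochastic weights $W$ | Test plant cost with $W/2$ |
|---|---|---|
| Undirected ring | $N^2$ | $O(N)$ |
| Torus, $d=2$ | $N$ | $O(N^{1/2})$ |
| Torus, $d=3$ | $N^{2/3}$ | $O(N^{1/3})$ |
| Torus, $d=4$ | $\sqrt{N\log N}$ | $O(N^{1/4})$ |
| Torus, $d\ge5$ | $\sqrt N$ | $O(N^{1/d})$ |
| Bounded-degree regular expander | $\sqrt N$ | $O(\log N)$ |

In terms of the price, a five-dimensional torus is already as good as an expander.

**Part 2: Tuning on a ring.** For the test plant with $s=1$, the centralized cost is $(1+\sqrt5)/2$. On the undirected ring, the weights $1/3$ minimize $J^{\rm bound}$ among degree-based weights, and their actual cost is of order $N^2$. The weights $1/6$ are also degree-based, and Theorem 5 gives them an actual cost of at most $1.5N+7$.

## V. Conclusion

For lossless time-invariant plants with input authority at most $s\le1$, the price of the one-step cooperative LQR has been determined up to constants on two classes of networks. It is $1+\sqrt{sN/\Delta}$ on regular expanders with equal weights, and $1+\sqrt s\,\mathcal T$ on symmetric homogeneous networks with weights bounded below. The guaranteed cost was also shown to be an unreliable guide for choosing weights. It remains open whether an unbalanced digraph can attain the exponent $1/4$ of Theorem 3(iii). Matching bounds for unstable or time-varying plants are also not obtained here.

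## Appendix A: Proof of Theorem 1

For an array $z$, write $\mathcal V(z)=\frac1N\sum_jz_j^\top V_jz_j$. Here and in Appendix B, $W$ is doubly stochastic.

**Lemma 2.** (a) If $Ax=\sum_j\omega_{ij}(z_j-NB_jv_j)$, then
$$x^\top V_ix\le|x|^2+\sum_j\omega_{ij}\big(z_j^\top V_jz_j+Nv_j^\top R_jv_j\big).$$
(b) If $r\ge1$ and $A^rx=\sum_j(W^r)_{ij}\xi_j$, then
$$x^\top V_ix\le\sum_j(W^r)_{ij}\,\xi_j^\top(V_j+ra^{2r}I)\xi_j.$$

*Proof.* (a) Put $\ell=F_i^{-1}Ax$. By (3), $x^\top(V_i-I)x=2\ell^\top Ax-\ell^\top F_i\ell$. This equals
$$\sum_j\omega_{ij}\Big[\big(2\ell^\top z_j-\ell^\top V_j^{-1}\ell\big)+N\big(-2\ell^\top B_jv_j-\ell^\top S_j\ell\big)\Big].$$
Completing squares bounds the two parentheses by $z_j^\top V_jz_j$ and $v_j^\top R_jv_j$.

(b) Put $\xi^{(l)}=A^{-l}W^l\xi$. Then $A\xi^{(l)}=W\xi^{(l-1)}$ and $\xi^{(r)}_i=x$. Applying (a) $r$ times with $v=0$ gives
$$x^\top V_ix\le\sum_{l=1}^r\sum_p(W^{r-l})_{ip}|\xi_p^{(l)}|^2+\sum_j(W^r)_{ij}\xi_j^\top V_j\xi_j.$$
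Finally, $|\xi_p^{(l)}|^2\le a^{2r}\sum_j(W^l)_{pj}|\xi_j|^2$ by convexity. ∎

The next lemma lifts a centralized trajectory to the network.

**Lemma 3.** Under the hypotheses of Theorem 1, let $(x_k,u_k)$ be any finite-cost trajectory of (1), and put $U=\sum_ku_k^\top Ru_k$. There are arrays $h_k$ of mean zero with
$$H:=\sum_{k\ge0}\|h_k\|^2\le s\tau_a^2U,\tag{8}$$
such that the arrays $z_{k,j}=x_k+h_{k,j}$ satisfy, for all $r\ge0$,
$$\mathcal V(z_r)\le\sum_{k\ge r}\big(|x_k|^2+\|h_k\|^2+u_k^\top Ru_k\big).\tag{9}$$

*Proof.* Put $b_{k,j}=NB_ju_{k,j}$ and
$$h_k=-\sum_{l\ge1}A^{-l}\tilde W^lb_{k+l-1}.$$
The series converges because $a\sigma<1$, and it has mean zero.

For general $W$, inequality (2) gives
$$\|\tilde Wb_k\|^2\le\|Wb_k\|^2\le sN\sum_{i,j}\omega_{ij}^2u_{k,j}^\top R_ju_{k,j}\le sN\overline\omega\,u_k^\top Ru_k.$$
Also, $\|h_k\|\le\sum_{l\ge1}a^l\sigma^{l-1}\|\tilde Wb_{k+l-1}\|$. Young's convolution inequality gives (8) with the second expression in (7).

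For symmetric $W$, the coefficient of $b_k$ along $\phi_m$ is $\hat b_{k,m}=\sum_j\phi_m(j)B_ju_{k,j}$. Young's inequality in each mode, followed by (2), gives
$$H\le\sum_{m\ge2}\Big(\frac{a|\lambda_m|}{1-a|\lambda_m|}\Big)^2s\sum_{k,j}\phi_m(j)^2u_{k,j}^\top R_ju_{k,j}\le s\tau_a^2U.$$

By construction, $Ah_k=\tilde W(h_{k+1}-b_k)$. The mean of $z_{k+1}-b_k$ is $Ax_k$. Hence $Az_k=W(z_{k+1}-b_k)$. Averaging Lemma 2(a) over $i$ yields
$$\mathcal V(z_k)\le\|z_k\|^2+u_k^\top Ru_k+\mathcal V(z_{k+1}).$$
Since $\|z_k\|^2=|x_k|^2+\|h_k\|^2\to0$, summation gives (9). ∎

To prove Theorem 1, apply Lemma 3 to the trajectory attaining $C=J^\star(x;1+s\tau_a^2,2t)$. Then $\sum_k\|z_k\|^2\le C$, and $\mathcal V(z_r)\le C$ for all $r$.

For $t<r\le2t$, the array $z_r$ has mean $A^rx$. Lemma 2(b) therefore applies to $\xi_j=z_{r,j}/(N(W^r)_{ij})$. As $N(W^r)_{ij}\ge1/2$, it gives
$$x^\top V_ix\le2\mathcal V(z_r)+4ta^{4t}\|z_r\|^2.$$
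Averaging over these $t$ values of $r$ gives $x^\top V_ix\le(2+4a^{4t})C\le6a^{4t}C$. Lemma 1 completes the proof. ∎

## Appendix B: Proof of Theorem 2

Here $A$ is orthogonal, so $a=1$.

**1) Two centralized estimates.** For $\beta\ge1$,
$$v^\star\ge s^{-1/2},\qquad J^\star(x;\beta,0)\le\sqrt\beta\,v^\star|x|^2.\tag{10}$$
To see this, put $Y=(V^\star)^{-1}$, so that $0<Y<I$, and put $\varphi(y)=y^2/(1-y)$. The Riccati equation $V^\star=I+A^\top(Y+S)^{-1}A$ is equivalent to
$$Y+\varphi(Y)=A^\top(Y+S)A.$$
Taking traces gives $\operatorname{tr}\varphi(Y)\le ns$. Thus $c=\lambda_{\min}(Y)=1/v^\star$ satisfies $c^2\le\varphi(c)\le s$.

Next, put $\theta=1/\beta$ and $Y'=\theta Y+(\sqrt\theta-\theta)cI$. This matrix commutes with $Y$ and satisfies $\sqrt\theta\,cI\le Y'\le\sqrt\theta\,Y$. Hence $\varphi(Y')\le\theta\varphi(Y)$, and
$$Y'+\varphi(Y')\le A^\top(Y'+\theta S)A.$$
For $V'=(Y')^{-1}$, this says that $V'\ge I+A^\top(Y'+\theta S)^{-1}A$, which is the Bellman inequality for input weight $\beta R$. Therefore $J^\star(x;\beta,0)\le x^\top V'x\le\sqrt\beta\,v^\star|x|^2$.

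**2) The bound on $V_i$.** Let $v=\max_j\|V_j\|$, and choose $i$ and a unit vector $x$ with $x^\top V_ix=v$. Put $\beta=1+3s\tau^2$ and apply Lemma 3 to the trajectory attaining $J^\star(x;\beta,2t)$.

Choose $t<r\le2t$ with $\|h_r\|^2\le H/t$. Define
$$\alpha_j=\frac1{2N(W^r)_{ij}}\in(0,1],\qquad\xi_j=\alpha_jz_{r,j}+(1-\alpha_j)A^rx.$$
Then $\sum_j(W^r)_{ij}\xi_j=A^rx$. Lemma 2(b) and convexity give
$$v\le\tfrac12\big(\mathcal V(z_r)+r\|z_r\|^2\big)+\tfrac12(v+r).$$
Since $\|z_r\|^2\le1+H/t$, it follows that $v\le\mathcal V(z_r)+2r+2H$. By (8), (9) and (10),
$$v\le4t+\sum_{k\ge2t}|x_k|^2+U+3H\le4t+J^\star(A^{2t}x;\beta,0)\le4t+\sqrt\beta\,v^\star.$$

**3) The bound on the price.** The following mixing estimate is a variant of [9, Lemma 3.5]. For $r\ge2$ and $0\le\lambda\le1$, one has $\lambda^{r-2}(1-\lambda)^2\le4/r^2$.

The quantity $|N(W^r)_{ij}-1|=N|(\tilde W^r)_{ij}|$ is at most $N\overline\omega\sigma^{r-2}$, because the rows and columns of $\tilde W$ have squared length at most $\overline\omega$. For symmetric $W$, Cauchy–Schwarz also bounds it by $\max_j\sum_{m\ge2}|\lambda_m|^r\phi_m(j)^2$. In either case of (7), it is thus at most $4\tau^2/r^2$. Hence
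$$t\le\max\{2,\lceil\sqrt8\,\tau\rceil\}\le3\tau+2.$$
Using $1/v^\star\le\sqrt s$ gives $v/v^\star\le1+2\sqrt s\,\tau+\sqrt s(12\tau+8)$. Lemma 1 completes the proof. ∎

## Appendix C: Proof of Theorem 3

Consider the test plant with $x_0=1$, and put $y_i=1/V_i\in(0,1)$. Equation (3) becomes
$$F_i=\frac{y_i}{1-y_i}=(Wy)_i+Ns\,\omega_{io}.\tag{11}$$
Since $y_i+y_i^2\le\min\{F_i,2\}$,
$$y_i+y_i^2\le(Wy)_i+2\cdot\mathbf 1\{\omega_{io}>0\}.\tag{12}$$
By (4), $x_{k+1,j}=\sum_ix_{k,i}(1-y_i)\omega_{ij}y_j/y_i$. Iteration gives an exact formula for the physical state:
$$x_k=\frac1N\sum_{i_0,\dots,i_k}\frac{y_{i_k}}{y_{i_0}}\prod_{l=0}^{k-1}(1-y_{i_l})\,\omega_{i_li_{l+1}}.\tag{13}$$
The decrement $e_k=x_k-x_{k+1}=Ns\,\ell_{k,o}$ is likewise
$$e_k=\frac1N\sum_{i_0,\dots,i_k}\frac{c_{i_k}}{y_{i_0}}\prod_{l=0}^{k-1}(1-y_{i_l})\,\omega_{i_li_{l+1}},\qquad c_i=\frac{Ns\,\omega_{io}}{1+(Wy)_i+Ns\,\omega_{io}}.\tag{14}$$
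Thus $e_k\ge0$, and
$$J(1)=\sum_kx_k^2+\frac1s\sum_ke_k^2.\tag{15}$$
As $J(1)$ is finite, $x_k$ decreases to zero. Formulas (11)–(15) hold for every $s>0$.

**(i)** Since $W$ is irreducible and has a deficient column sum, $W^k\to0$. For any authority $s'\le1$, (11) gives $F_i\le2N$, and hence $y_i\ge\omega_{ij}y_j/(1+2N)$. By strong connectivity, all ratios $y_j/y_i$ are bounded independently of $s'$.

By (13), there is then a $K$, independent of $s'$, with $x_K\le1/2$. Cauchy–Schwarz and (15) give $J(1)\ge1/(4Ks')$. By (6), the cost ratio is at least $1/(8K\sqrt{s'})$, which diverges as $s'\to0$.

**(ii)** Summing (12) gives $\sum_iy_i^2\le2d_o$, so $\sum_iy_i\le\sqrt{2Nd_o}$. For $p,q\ge0$, one has $\log(1+p+q)\le p+\sqrt q$. Hence (11) gives
$$\kappa:=\sum_i\pi_i\log(1+F_i)\le\frac\chi N\Big(\sum_iy_i+\sum_i\sqrt{Ns\,\omega_{io}}\Big)\le(\sqrt2+1)\chi\sqrt{\frac{d_o}N}.$$

Let $(i_l)$ be the Markov chain with transition probabilities $\omega_{ij}\pi_j/\pi_i$, started from its stationary law $\pi$. A path of length $k$ has probability $\pi_{i_k}\prod_l\omega_{i_li_{l+1}}$. By (13) and Jensen's inequality,
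$$x_k\ge\frac1\chi\,\mathbb E\Big[\frac{y_{i_k}}{y_{i_0}}\prod_{l<k}(1-y_{i_l})\Big]\ge\frac1\chi e^{-k\kappa}.$$
Here stationarity gives $\mathbb E\log(y_{i_k}/y_{i_0})=0$, and $1-y_i=1/(1+F_i)$. Therefore
$$J(1)\ge\frac1{2\kappa\chi^2}\ge\frac1{5\chi^3}\sqrt{\frac N{d_o}}.$$
Choose $o$ of least out-degree and use (6).

**(iii)** By (i), one may assume that every positive weight is $\omega_{ij}=1/d_j\le1/2$. Put $s_0=\Delta^2/N$. If $s_0>s$, the claim follows from $\rho_s\ge1$. Otherwise, compare the test plants with authorities $s_0$ and $s$.

Lemma 1 gives $y_i(s_0)\le y_i(s)$. If $\omega_{io}>0$, then
$$Ns_0\omega_{io}\ge\Delta\ge1+\Delta/2\ge1+(Wy(s_0))_i,$$
so $c_i(s_0)\ge1/2\ge c_i(s)/2$. If $\omega_{io}=0$, both values of $c_i$ vanish. Comparing (14) term by term gives $e_k(s_0)\ge e_k(s)/2$.

For authority $s$,
$$1=\sum_k(x_k^2-x_{k+1}^2)\le2\sum_kx_ke_k\le2\Big(\sum_kx_k^2\sum_ke_k^2\Big)^{1/2}.$$
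By (15), the product of the two actual costs is therefore at least $1/(16s_0)$. By (6), the product of the two optimal costs is at most $4/\sqrt{ss_0}$. Both plants are included in (5), so $\rho_s^2\ge\frac1{64}\sqrt{s/s_0}$. ∎

## Appendix D: Proof of Theorem 4

Put $L=I-W$ and $\mu_m=1-\lambda_m$. All sums over $m$ are restricted to $m\ge2$. Note that $\underline\omega\le1/2$ and $\mathcal T\ge1/2$. Every function of $W$ is a polynomial in $W$, so homogeneity gives
$$\sum_m\psi(\lambda_m)\phi_m(j)^2=\sum_m\psi(\lambda_m)\quad\text{for all }\psi\text{ and }j.\tag{16}$$

**1) Upper bound.** The matrix $W-\underline\omega I$ is nonnegative with row sums $1-\underline\omega$, so $\lambda_m\ge-1+2\underline\omega$. It follows that $|\lambda_m|/(1-|\lambda_m|)\le1/(\underline\omega\mu_m)$. By (16), $\tau\le\mathcal T/\underline\omega$. Also $1\le\mathcal T/\underline\omega$, so Theorem 2 gives the upper bound.

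**2) A test function.** Define
$$\eta_i=1-\mathcal T^{-2}\sum_m\mu_m^{-2}\phi_m(o)\phi_m(i).$$
By (16) and Cauchy–Schwarz,
$$\eta_o=0,\qquad0\le\eta_i\le2,\qquad\langle\eta,\mathbf 1\rangle=1,\qquad\|L\eta\|=1/\mathcal T.$$
Give the pair $(i,j)$ probability $\nu(i,j)=\omega_{ij}/N$, and write $\nabla f(i,j)=f_j-f_i$. Then $\mathbb E_\nu|\nabla f|^2=2\langle f,Lf\rangle$. The key estimate is
$$\Gamma:=\mathbb E_\nu|\nabla\eta|^4\le\frac{128}{\underline\omega\,\mathcal T^2}.\tag{17}$$
Its proof uses level-dependent frequency splitting, a device known from proofs of Sobolev inequalities [11].

For $\epsilon>0$, write $1-\eta=f+g$, where $f$ contains the modes with $\mu_m\le\epsilon$. By (16), for every $i$,
$$\sum_j\omega_{ij}\sum_{\mu_m\le\epsilon}\mu_m^{-2}\big(\phi_m(j)-\phi_m(i)\big)^2=2\sum_{\mu_m\le\epsilon}\mu_m^{-1}\le2\epsilon\mathcal T^2.$$
Cauchy–Schwarz and (16) then give $|\nabla f|^2\le2\epsilon/\underline\omega$ on the support of $\nu$.

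For $q>0$, choose $\epsilon=\underline\omega q^2/8$, so that $|\nabla f|\le q/2$. Chebyshev's inequality gives
$$\nu(|\nabla\eta|>q)\le\frac4{q^2}\mathbb E_\nu|\nabla g|^2=\frac8{q^2\mathcal T^4}\sum_{\mu_m>\underline\omega q^2/8}\mu_m^{-3}.$$
Integration against $4q^3\,dq$ proves (17):
$$\Gamma\le\frac{32}{\mathcal T^4}\sum_m\mu_m^{-3}\int_0^{\sqrt{8\mu_m/\underline\omega}}q\,dq=\frac{128}{\underline\omega\,\mathcal T^2}.$$
With $\delta=1/(\underline\omega\mathcal T)$, one now has
$$\|L\eta\|\le\delta/2,\qquad\Gamma\le64\delta^2,\qquad\Gamma/\underline\omega\le128\delta^2.\tag{18}$$

**3) A weighted bound on $y$.** Products and powers of scalar arrays are taken entrywise. Put $X=\|y\eta^2\|$. Following the test-function method for semilinear equations [12], multiply (12) by $\eta_i^4$ and average. Since $\eta_o=0$,
$$X^2\le-\langle y,L(\eta^4)\rangle+\frac2N\sum_{i:\,\omega_{io}>0}|\eta_i-\eta_o|^4\le\mathbb E_\nu\big[y_i(\eta_j^4-\eta_i^4)\big]+\frac{2\Gamma}{\underline\omega}.$$
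Apply the inequality $(p+q)^4-p^4\le4p^3q+8p^2q^2+3q^4$ with $p=\eta_i$ and $q=\nabla\eta(i,j)$. In the linear term, sum over $j$ first. Using $\eta_i\le2$, $y_i\le1$, Cauchy–Schwarz and (18), one obtains
$$X^2\le8X\|L\eta\|+8X\sqrt\Gamma+3\Gamma+\frac{2\Gamma}{\underline\omega}\le68X\delta+448\delta^2.$$
Hence
$$\langle y,\eta^2\rangle\le X\le75\delta.\tag{19}$$

**4) Slow decay of the physical state.** Let $(i_l)$ be the stationary chain with transition matrix $W$. By (13),
$$x_k\ge\mathbb E\Big[\frac{y_{i_k}}{y_{i_0}}\prod_{l=0}^k(1-y_{i_l})\Big]\ge\mathbb E\prod_{l=0}^k(1-y_{i_l}).$$
The second inequality follows by averaging each path with its reversal and using $p+p^{-1}\ge2$.

Put $\Lambda=\operatorname{diag}(\sqrt{1-y_i})$, $M=\Lambda W\Lambda$ and $\zeta=\Lambda\eta$. The last expectation equals $\langle\Lambda\mathbf 1,M^k\Lambda\mathbf 1\rangle$. The matrix $M$ is symmetric, has nonnegative entries, and has spectrum in $[-1,1]$. On that interval, $\lambda^k\ge1-k(1-\lambda)$. Since $0\le\eta_i\le2$,
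$$4x_k\ge\langle\zeta,M^k\zeta\rangle\ge\|\zeta\|^2-k\langle\zeta,(I-M)\zeta\rangle.$$

By (19), $\|\zeta\|^2=\|\eta\|^2-\langle y,\eta^2\rangle\ge1-75\delta$. Next, use $(1-y_i)(1-y_j)\ge1-y_i-y_j$ and $2\eta_i\eta_j\le3\eta_i^2+|\nabla\eta(i,j)|^2$ to get
$$\begin{aligned}\langle\zeta,(I-M)\zeta\rangle&\le\tfrac12\mathbb E_\nu|\nabla\eta|^2-\langle y,\eta^2\rangle+2\,\mathbb E_\nu[y_i\eta_i\eta_j]\\&\le\tfrac32\sqrt\Gamma+2\langle y,\eta^2\rangle\le162\delta.\end{aligned}$$
Thus $4x_k\ge1-162(k+1)\delta$, and $x_k\ge1/8$ whenever $k+1\le1/(324\delta)$. Together with $x_0=1$, this gives
$$J(1)\ge\frac1{64\cdot324\,\delta}\ge2^{-15}\underline\omega\,\mathcal T.$$
For $s\le1$, the lower bound on $\rho_s$ follows from (6). ∎

## Appendix E: Proof of Theorem 5

Put $b=1+1/\underline\omega$. By (11), $V_o=1+1/F_o\le b$. If $\omega_{ij}>0$, then $V_i\le1+V_j/\omega_{ij}\le bV_j$. Hence $\max_iV_i\le b^{D+1}$.

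The column sums of $W^k$ are at most $2^{-k}$. Formula (13) and the monotonicity of $x_k$ give
$$0\le x_k\le\min\{1,\ b^{D+1}2^{-k}\}.$$
Therefore $\sum_kx_k^2\le\lceil(D+1)\log_2b\rceil+4/3$. Also, $\sum_ke_k^2\le(\sum_ke_k)^2=1$. Substitution in (15) proves the claim. ∎
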